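# The Minimax Risk of Node Regression on Latent Position Random Graphs with an Arbitrary Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In node regression, the label of one node must be predicted from a graph and the labels of its other nodes. We determine the minimax risk of this problem, up to constants, for Latent Position Models whose link function is unknown and has no prescribed form. The risk has three parts: the classical nonparametric rate, the cost of locating one node from its own edges, and the cost of not knowing the link. The last part can be far smaller than the error of the best estimator of the link. In particular, labels can be predicted consistently in models whose edge probabilities cannot be estimated.

We first treat arbitrary latent spaces and arbitrary bounds on their complexity. For Lipschitz labels in dimension $d>2$, the classical rate is attainable exactly when the degree is at least of order $\sqrt{n\log n}$. We then treat links with a length-scale, and characterize the length-scales and sparsity levels that allow the classical rate. One adaptive local averaging estimator attains these nonparametric rates. It is also universally consistent whenever the degree diverges.

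## 1 Introduction

Consider a graph on $n$ nodes in which nodes $1,\dots,n-1$ carry real labels and the label of node $n$ is to be predicted. In a **Latent Position Model** (LPM), node $i$ has a hidden position $x_i$, its label is a noisy value of $f(x_i)$, and two nodes are joined with probability $k(x_i,x_j)$. If the positions were observed, this would be classical regression. The minimax risk for an $a$-Hölder function in dimension $d$ would then be $n^{-2a/(2a+d)}$.

Gjorgjevski, Keriven, Barthelmé and De Castro (2024) asked how much of this performance survives when the graph replaces the positions. For links that depend only on a distance, they proved that averaging over neighbors behaves like a Nadaraya-Watson estimator whose bandwidth is imposed by the graph. They also found cases where estimated distances restore the classical rate. They left open a characterization of when that rate is attainable, minimax lower bounds, and the analysis of their second estimator under a vanishing sparsity factor. Their variance bound holds for every link, but their bias bound does not.

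We answer these questions for general link functions.

**Arbitrary links.** Suppose that $k\le\alpha$, and let $\lambda=n\alpha$ be the scale of the degrees. Suppose that the connection profiles $k(x,\cdot)/\alpha$ can be approximated by $J$ of them with mean squared error $\varepsilon_J$, and that $f$ is an $a$-Hölder function of the profile. Theorem 10 shows that the minimax risk is of order

$$
\min_{1\le J\le n}\left\{\frac Jn+\left(\varepsilon_J+\frac{\log J}{\lambda}+\frac{J\sqrt{\log J}}{\lambda\sqrt n}\right)^{a}\right\}. \tag{1}
$$

This holds for every non-increasing sequence $(\varepsilon_J)$, provided that $a\ge1/2$ or $\lambda\le\sqrt n$. The last fraction is the cost of not knowing the link. An argument that first estimates the link would give $J^2/(n\lambda)$ instead, which is larger once $J^2>n\log J$.

**Links with a length-scale.** Suppose now that positions are $d$-dimensional, that edges have length at most $h$, and that the degrees have order $D=n\alpha h^d$. For regular links that separate positions, and $D$ at least a large multiple of $\log n$, Theorem 13 shows that the minimax risk is of order

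$$
n^{-\frac{2a}{2a+d}}+\left(\frac{h^2}{D}\right)^{a}+\left(\frac{h^{d+4}}{nD^2}\right)^{\frac{a}{d+2}}. \tag{2}
$$

Both lower bounds remain true when the positions of all labeled nodes are revealed. Hiding these positions therefore costs only a constant factor.

**The Collision Regressogram (CR).** Our estimator partitions the nodes and averages labels within blocks. It chooses the partition by counting *collisions*, that is, pairs of edges that join the same two blocks. A truncated collision count can identify a good partition even when most pairs of blocks contain no edge.

### 1.1 Background on the Latent Position Model

Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$ on a standard Borel space $Q$. Given the positions, the adjacency entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=k(x_i,x_j)$. The link $k:Q^2\to[0,\alpha]$ is symmetric and measurable, and $0<\alpha\le1$. This model (Hoff et al., 2002) includes stochastic block models and random geometric graphs.

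The graph sees a position only through its profile. The relevant distance is therefore the *neighborhood distance* (Lovász and Szegedy, 2010), and we measure complexity by its quantization error:

$$
r(x,x')=\frac1\alpha\,\|k(x,\cdot)-k(x',\cdot)\|_{L^2(\mu)},\qquad 
q_J=\inf_{z_1,\dots,z_J\in Q}\mathbb E\min_{j\le J}r(x_1,z_j)^2 .
$$

Since $L^2(\mu)$ is separable, $q_J\to0$ in every fixed model.

### 1.2 Framework and Notation

We assume throughout that $n\ge3$ and that the following holds.

**Assumption 1 (Labels).** The pairs $(x_i,y_i)$ are i.i.d., and the labels are independent of the graph given the positions. Moreover, $y_i=f(x_i)+\epsilon_i$ with $|f|\le1$, $\mathbb E[\epsilon_i|x_i]=0$ and $\mathbb E[\epsilon_i^2|x_i]\le1$.

Other fixed bounds would only change constants. The constants $c,C$ and those hidden in $\lesssim,\asymp$ are absolute in Sections 2.1 to 2.3. Elsewhere they may depend on $d$, $a$ and the constant $M$ of Section 3.

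For a partition $\pi$ of $[n]$ into $|\pi|$ blocks, write

$$
\langle F(i,j)\rangle_\pi=\frac1n\sum_{B\in\pi}\frac1{|B|}\sum_{i,j\in B}F(i,j).
$$

This is the mean over a uniform node $i$ and a uniform node $j$ of the same block. We abbreviate $\langle r(x_i,x_j)^2\rangle_\pi$ to $\langle r^2\rangle_\pi$.

Two blocks, possibly equal, define a *tile*: the set of unordered pairs of distinct nodes with one end in each. Empty tiles are ignored. A tile $e$ has $|e|$ pairs and $N_e$ edges, and $\bar p_e$ denotes the mean of $p_u$ over $u\in e$.

### 1.3 Risk and Estimator

An estimator $\hat f$ is a possibly randomized function of $A$ and $y_1,\dots,y_{n-1}$. Its risk is $\mathcal R(\hat f)=\mathbb E(\hat f-f(x_n))^2$.

**The partition.** For $\kappa>0$, define the collision score

$$
T_\kappa(\pi)=\sum_{e:\,|e|\ge2}\frac{N_e(N_e-1)}{|e|-1}\;\mathbb I\big[N_e\le\kappa|e|\big].
$$

A partition is *admissible* for $(J,b,\ell,\eta)$ if it has at most $J$ blocks, each block has at least $b$ nodes, and

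$$
\big\langle(|g_i-g_j|-\ell)_+^2\big\rangle_\pi\le\eta\quad\text{for every }g\in\mathbb R^n\text{ that changes by at most 1 along each edge.} \tag{3}
$$

Let $\hat\pi$ maximize $T_\kappa$ over admissible partitions, with ties broken uniformly at random. If none is admissible, let $\hat\pi$ have one block. In Section 2 we take $b=1$ and $\ell=\infty$, so that only the number of blocks is constrained.

**The prediction.** Fix a list of $\nu$ tuples $(J,b,\ell,\eta,\kappa)$, with corresponding partitions $\hat\pi_1,\dots,\hat\pi_\nu$. Draw disjoint uniform sets $I_1,I_2$ of $\lfloor n/3\rfloor$ labeled nodes each. Let $\hat f_t(i)$ be the mean of the $I_1$-labels in the block of $\hat\pi_t$ containing $i$, clipped to $[-1,1]$. Set it to $0$ if there are no such labels. CR outputs $\hat f_{\hat t}(n)$, where $\hat t$ minimizes $\sum_{i\in I_2}(y_i-\hat f_t(i))^2$.

The *adaptive CR* uses all tuples of powers of two in $[n^{-2},n^2]$, with $\ell=\infty$ also allowed. It depends only on $n$, and it has $\nu\lesssim\log^5n$.

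### 1.4 Related work

Besides Gjorgjevski et al. (2024), the closest work on prediction is that of Tang et al. (2013). They prove universal consistency of vertex classification for links that are universal kernels. Kirichenko and van Zanten (2018) and Green et al. (2021) give minimax results when smoothness is defined by the observed graph, or when the graph is built from observed covariates. Chen et al. (2026) and Keriven and Viegas (2026) study node-level generalization of graph neural networks.

Latent distances or positions are estimated under distance-based models by Arias-Castro et al. (2021), Dani et al. (2022) and Huang et al. (2026), among others. For general links, Zhang et al. (2017) and Issartel (2021) compare profiles through common neighbors. Auerbach (2022) uses a similar comparison in a partially linear regression.

Our partition step descends from block least squares for graphon estimation (Gao et al., 2015; Klopp et al., 2017). Even et al. (2024, 2025) obtain square-root thresholds for clustering and biclustering with Gaussian noise. These are the closest precedent for the last term of (1). Here the noise is sparse, its variance is unknown, and no separated clusters are assumed. Collision counts come from distribution testing (Goldreich and Ron, 2000; Paninski, 2008). Condition (3) uses the classical link between expansion and concentration (Alon and Milman, 1985).

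### 1.5 Outline

Section 2 proves an oracle inequality for $\hat\pi$, then universal consistency and (1). Section 3 proves (2). The Appendix contains the proofs of the lemmas and of the lower bounds.

## 2 The Collision Regressogram for arbitrary links

### 2.1 An Oracle Inequality for the Partition

In this subsection the positions are fixed. Define

$$
L(\pi)=\sum_e\sum_{u\in e}(p_u-\bar p_e)^2,\qquad S(\pi)=\sum_e\bar p_e^{\,2},\qquad S_1(\pi)=\sum_{e:\,|e|=1}\bar p_e^{\,2}.
$$

The loss $L$ measures the quality of the partition alone. It does not include the error of estimating the $\bar p_e$.

**Theorem 2 (Partition bound).** *Let $\kappa\ge8\alpha$. Fix a partition $\pi^*$ and weights $\Lambda(\pi)\in[0,\infty]$ with $\sum_\pi e^{-\Lambda(\pi)}\le1$. Both may depend on the positions. There is a random variable $\Xi\ge0$ with*

$$
\mathbb E\,\Xi\lesssim L(\pi^*)+S(\pi^*)/\kappa+S_1(\pi^*)+\kappa
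$$

*such that every partition with $T_\kappa(\pi)\ge T_\kappa(\pi^*)$ satisfies*

$$
L(\pi)\le C\big(S(\pi)/\kappa+\kappa\Lambda(\pi)\big)+\Xi .
$$

The choice $\kappa\asymp\alpha$ gives the usual graphon estimation rate. The improvement comes from taking $\kappa$ larger.

**Proof of Theorem 2.** Put $E_u=A_u-p_u$. For a tile with $|e|\ge2$, let $\omega_e=|e|/(|e|-1)$ and

$$
Z_e=\sum_{u\ne v\in e}E_uE_v,\qquad X_e=\frac{Z_e-N_e(N_e-1)\,\mathbb I[N_e>\kappa|e|]}{|e|-1}.
$$

Expand $N_e(N_e-1)=\sum_{u\ne v}(p_u+E_u)(p_v+E_v)$, and use

$$
\frac1{|e|-1}\sum_{v\ne u}p_v=p_u-\omega_e(p_u-\bar p_e).
$$

The contribution of $e$ to $T_\kappa$ is then

$$
\sum_{u\in e}(p_u^2+2p_uE_u)-\omega_e\sum_{u\in e}\big[(p_u-\bar p_e)^2+2(p_u-\bar p_e)E_u\big]+X_e .
$$

This also holds for $e=\{u\}$ if we set $\omega_e=1$ and $X_e=p_u^2-2p_uA_u$. Summing over tiles gives

$$
T_\kappa(\pi)=T_0-L'(\pi)+X(\pi)+Y(\pi). \tag{4}
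$$

Here $T_0$ does not depend on $\pi$, we have $L\le L'\le2L$, and

$$
X=\sum_eX_e,\qquad Y=-2\sum_e\omega_e\sum_{u\in e}(p_u-\bar p_e)E_u .
$$

Put $\theta=1/(32\kappa)$. Truncation yields the following bounds, proved in Appendix A.

**Lemma 3 (One tile).** *Every tile satisfies $\mathbb E[X_e^2\exp(\theta (X_e)_+)]\lesssim\bar p_e^{\,2}$. If $|e|\ge2$, then $-C\bar p_e^{\,2}/\kappa\le\mathbb EX_e\le0$. If $|e|=1$, then $\mathbb EX_e=-\bar p_e^{\,2}$.*

The $X_e$ are independent, and $e^x\le1+x+x^2e^{x_+}$. Hence $\log\mathbb Ee^{\theta X}\le C\theta^2S$.

The coefficients of the $E_u$ in $Y$ are at most $4\alpha$ in absolute value, and their squares sum to at most $16L$. Since $\theta\alpha\le1/256$, we get $\log\mathbb Ee^{\theta Y}\le16\theta^2\alpha L\le\theta L/2$. By Cauchy–Schwarz,

$$
\mathbb E\exp\Big(\tfrac\theta2\big(X+Y-L/2-C\theta S\big)\Big)\le1 .
$$

Markov's inequality and a union bound show that

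$$
\Xi_0=\max_\pi\big(X+Y-L/2-C\theta S-2\Lambda/\theta\big)_+(\pi)
$$

satisfies $\mathbb P(\Xi_0>t)\le e^{-\theta t/2}$. Thus $\mathbb E\Xi_0\le64\kappa$. If $T_\kappa(\pi)\ge T_\kappa(\pi^*)$, then (4) gives

$$
L(\pi)/2\le C\theta S(\pi)+64\kappa\Lambda(\pi)+\Xi_0+2L(\pi^*)+|X(\pi^*)|+|Y(\pi^*)| .
$$

Let $\Xi$ be twice the sum of the last four terms. By Lemma 3, $\mathbb E|X|\lesssim S/\kappa+S_1+\sqrt S$, and $\sqrt S\le S/\kappa+\kappa$. Also $\mathbb E|Y|\le4\sqrt{\alpha L}\le L+\kappa$. This bounds $\mathbb E\Xi$ as claimed. ∎

### 2.2 Bias and Risk of CR

The positions are now random. The next two lemmas pass from $L$ to the neighborhood distance, and from a partition to the risk. They are proved in Appendix A.

**Lemma 4 (From tiles to profiles).** *Let $z:Q\to\mathcal Z$ be a measurable map into a finite subset of $Q$. Put*

$$
q=\mathbb E\,r(x_1,z(x_1))^2,\qquad\Theta=\max_{z'\in\mathcal Z}\sum_{z''\in\mathcal Z}e^{-nr(z',z'')^2/32}.
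$$

*The partition $\pi^*$ of the nodes by the value of $z(x_i)$ satisfies $\mathbb EL(\pi^*)\le\alpha^2(n^2q+n)$. Moreover, there is $\Xi'\ge0$ with $\mathbb E\Xi'\lesssim\alpha^2(n^2q+n\log(2\Theta))$ such that, for all $\pi$,*

$$
n^2\alpha^2\langle r^2\rangle_\pi\le CL(\pi)+\Xi' .
$$

**Lemma 5 (Averaging and selection).** *For any list of $\nu$ tuples,*

$$
\mathcal R(\hat f_{\rm CR})\lesssim\min_{t\le\nu}\mathbb E\Big[\big\langle(f(x_i)-f(x_j))^2\big\rangle_{\hat\pi_t}+\frac{|\hat\pi_t|}n\Big]+\frac\nu n .
$$

**Assumption 6 (Regularity in the neighborhood distance).** For some $0<a\le1$ and all $x,x'\in Q$, we have $|f(x)-f(x')|\le r(x,x')^a$.

Write

$$
\gamma_J=\frac{\log J}\lambda+\frac{J\sqrt{\log J}}{\lambda\sqrt n}.
$$

**Theorem 7 (Risk bound).** *Let $1\le J\le n$, $b=1$ and $\ell=\infty$. If $J\ge2$, take $\kappa=8\alpha(1+J/\sqrt{n\log J})$. In every LPM,*

$$
\mathbb E\langle r^2\rangle_{\hat\pi}\lesssim q_J+\gamma_J+(J-1)^2/n^2 . \tag{5}
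$$

*Under Assumption 6, CR with this single tuple satisfies*

$$
\mathcal R(\hat f_{\rm CR})\lesssim J/n+\big(q_J+\gamma_J+(J-1)^2/n^2\big)^a . \tag{6}
$$

*The adaptive CR satisfies (6) for all $J$ at once, with an additional term $\log^5n/n$.*

**Proof.** For $J=1$, (5) follows from the triangle inequality. For $J\ge2$, fix $J$ centers and let $z(x)$ be the nearest one. The partition $\pi^*$ of Lemma 4 is admissible, and $\Theta\le J$. There are at most $J^n$ admissible partitions, so we take $\Lambda=n\log J$ on them and $\Lambda=\infty$ elsewhere. Each has $S_1\le S\le J^2\alpha^2$. Theorem 2 and Lemma 4 give

$$
\mathbb E\langle r^2\rangle_{\hat\pi}\lesssim q+\frac{\log J}n+\frac{J^2}{n^2\kappa}+\frac{J^2}{n^2}+\frac{\kappa\log J}{n\alpha^2}.
$$

Substituting $\kappa$ and taking the infimum over the centers proves (5). Jensen's inequality and Lemma 5 prove (6).

Rounding $J$ and $\kappa$ up to powers of two only changes constants. The rounded values belong to the adaptive list when $\lambda\ge1$ and $n$ is large. If $n$ is bounded, or if $\lambda<1$ and $J\ge2$, the claimed bound is trivial. ∎

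The next corollary is a graph analogue of the universal consistency theorem of Stone (1977). It requires no regularity of the link or of $f$.

**Corollary 8 (Universal consistency).** *Fix the law of $(x_1,y_1)$ and a symmetric measurable $W:Q^2\to[0,1]$. Let $k=\alpha_nW$ with $n\alpha_n\to\infty$. Let $f^\circ(x_1)$ be the conditional expectation of $f(x_1)$ given the profile $W(x_1,\cdot)$. Every estimator has risk at least $\|f-f^\circ\|^2_{L^2(\mu)}$, and the risk of the adaptive CR converges to this value.*

**Proof.** Every eigenfunction of $W$ with nonzero eigenvalue is a function of the profile. By the spectral theorem, $W(x_i,x_j)$ is almost surely a function of the two profiles. The data are therefore independent of $x_n$ given its profile, and

$$
\mathcal R(\hat f)=\|f-f^\circ\|^2+\mathbb E(\hat f-f^\circ(x_n))^2 .
$$

Taking the profiles as positions, Lemma 5 applies to $f^\circ$, with noise variance at most 2. Let $f'$ be an $H$-Lipschitz function of the profile. For each fixed $J$, (5) and Lemma 5 give

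$$
\limsup_n\mathbb E(\hat f_{\rm CR}-f^\circ(x_n))^2\lesssim\|f^\circ-f'\|^2+H^2q_J .
$$

Let $J\to\infty$, then use the density of bounded Lipschitz functions in $L^2$. ∎

### 2.3 Minimax risk

The lower bounds perturb a link by random signs. To use the edges of node $n$, an estimator must learn these signs from the rest of the graph. The next lemma shows that the information in the two steps multiplies. Let $\mathcal D$ consist of the positions of the labeled nodes and the edges among them.

**Lemma 9 (Information in one row).** *Cut $Q$ into $J\le n$ cells of equal mass, and let $c(x)$ be the cell of $x$. Let*

$$
k(x,z)=k_0(x,z)+\xi_{c(x)c(z)}\,G(x,z),
$$

*where the $\xi_{cc'}=\xi_{c'c}$ are independent uniform signs, and $k_0$ and $G$ are symmetric. Assume that $|G|\le\alpha\rho$ with $\rho\le1/4$, and that $k_0=\alpha/2$ wherever $G\ne0$. Assume also that each $G(x,\cdot)$ vanishes outside $J'$ cells.*

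*Let $P_x$ be the law of $(A_{nj})_{j<n}$ given $\mathcal D$ and $x_n=x$, with $\xi$ integrated out. Let $P_x^0$ be the corresponding law for the link $k_0$. Then, for every $x$,*

$$
\mathbb E\,\mathrm{KL}(P_x\|P^0_x)\lesssim\frac{J'}{J}\,n\alpha\rho^2\,\min\Big\{1,\ \frac{n^2\alpha\rho^2}{J^2}\Big\}.
$$

For $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$, let $\mathcal C(\alpha,\varepsilon,a)$ be the class of LPMs that have $k\le\alpha$ and $q_J\le\varepsilon_J$ for all $J$, and that satisfy Assumptions 1 and 6.

**Theorem 10 (Minimax risk for arbitrary links).** *Suppose that $a\ge1/2$ or $\alpha\le n^{-1/2}$. Then*

$$
\inf_{\hat f}\ \sup_{\mathcal C(\alpha,\varepsilon,a)}\mathcal R(\hat f)\asymp\min_{1\le J\le n}\Big\{\frac Jn+(\varepsilon_J+\gamma_J)^a\Big\}.
$$

*The lower bound holds for all $a,\alpha\in(0,1]$, even for estimators that observe $x_1,\dots,x_{n-1}$.*

The upper bound follows from (6). Indeed, $(J/n)^{2a}\le J/n$ if $a\ge1/2$, and $(J-1)^2/n^2\lesssim\gamma_J$ if $\alpha\le n^{-1/2}$. Lemma 9 and the lower bound are proved in Appendix B.

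### 2.4 Discussion

**Dimension $d$.** Take $\varepsilon_J=J^{-2/d}$, the order that holds for Lipschitz links on $[0,1]^d$, and let $\lambda\ge2$. Balancing $\varepsilon_J^a$ against each of the three increasing terms in Theorem 10 gives the rate

$$
n^{-\frac{2a}{2a+d}}+\Big(\frac{\log\lambda}\lambda\Big)^a+\Big(\frac{\log n}{n\lambda^2}\Big)^{\frac a{d+2}} .
$$

For $a=1$ and $d>2$, each term dominates in some range. Up to logarithms, the second dominates for $\lambda\le n^{1/d}$, and the third for $n^{1/d}\le\lambda\le\sqrt n$. The classical rate holds if and only if $\lambda\gtrsim\sqrt{n\log n}$.

**Prediction without estimation of the link.** Consider block models with $J\le n$ blocks, and let $a=1$. By Theorem 10, uniformly consistent prediction is possible if and only if

$$
J=o(n),\qquad\log J=o(\lambda),\qquad J^2\log J=o(n\lambda^2).
$$

By contrast, the minimax mean squared error for the entries $p_{ij}/\alpha$ is of order $\min\{1,\log J/\lambda+J^2/(n\lambda)\}$ (Klopp et al., 2017). For example, if $\lambda=n^{1/2}$ and $J=n^{0.9}$, labels can be predicted consistently although the edge probabilities cannot be estimated consistently.

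## 3 Links with a length-scale

### 3.1 Minimax risk

We now allow the range of the link to shrink, as in Gjorgjevski et al. (2024). To avoid boundaries, let $Q=(\mathbb R/\mathbb Z)^d$, with the sup-norm distance. Fix $M\ge1$, let $0<h\le1$, and put $D=n\alpha h^d$.

**Assumption 11 (Design and regression function).** The law $\mu$ has a density between $1/M$ and $M$. For some $0<a\le1$, we have $|f(x)-f(x')|\le\|x-x'\|^a$.

**Assumption 12 (Range and separation).** For all $x,z\in Q$,

$$
\frac\alpha M\,\mathbb I\big[\|x-z\|\le h/M\big]\le k(x,z)\le\alpha\,\mathbb I\big[\|x-z\|\le h\big],
$$

$$
\frac{h^d}M\min\Big\{1,\frac{\|x-z\|}h\Big\}^2\le r(x,z)^2\le Mh^d\min\Big\{1,\frac{\|x-z\|}h\Big\}^2 . \tag{7}
$$

The link need not be radial, monotone or translation invariant. For $M$ large, the assumption covers every Lipschitz radial kernel that satisfies the box assumption of Gjorgjevski et al. and has range at most $1/4$ (see Appendix C).

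Define

$$
\tau_\star=n^{-\frac1{2a+d}},\qquad
\delta_0=\max\Big\{\frac h{\sqrt D},\ \Big(\frac{h^{d+4}}{nD^2}\Big)^{\frac1{2d+4}}\Big\}.
$$

**Theorem 13 (Minimax risk with a length-scale).** *There are constants $M_0(d)$ and $C_0(d,M)$ with the following property. If $M\ge M_0$ and $D\ge C_0\log n$, then over the models satisfying Assumptions 1, 11 and 12,*

$$
\inf_{\hat f}\sup\mathcal R(\hat f)\asymp\tau_\star^{2a}+\delta_0^{2a}.
$$

*The adaptive CR attains this rate. The lower bound holds even for estimators that observe $x_1,\dots,x_{n-1}$.*

### 3.2 Risk bound on CR

Two further arguments are needed. The neighborhood distance does not distinguish nodes at distance $2h$ from nodes much farther apart, so we use (3) to keep blocks local. We also replace the count $J^n$ by a local count, which removes the logarithms.

Choose $\delta$ between $\max\{\tau_\star,\delta_0\}$ and twice this value, with $1/\delta$ an integer. Let $\pi^*$ be the partition induced by the grid of side $\delta$. Put

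$$
\Delta(\pi)^2=\big\langle\|x_i-x_j\|^2\big\rangle_\pi .
$$

We also use the grid of side $h'=1/\lceil2M/h\rceil$. Call the positions *regular* if every cube of either grid contains between half and twice its expected number of nodes. Since $n\delta^d\ge n^{2a/(2a+d)}$ and $nh^d\ge C_0\log n$, Chernoff's bound shows that this has probability $1-O(1/n)$.

The following lemmas are proved in Appendix C.

**Lemma 14 (Locality).** *Given regular positions, with probability $1-O(1/n)$ the partition $\pi^*$ satisfies (3) for all $\ell\ge C(1+\delta/h)$ and $\eta\ge C/D$. Moreover, every partition that satisfies (3) obeys*

$$
\Delta(\pi)^2\le2\big\langle\min\{\|x_i-x_j\|,3\ell h\}^2\big\rangle_\pi+Ch^2\eta . \tag{8}
$$

**Lemma 15 (Local count of partitions).** *Given regular positions and $b\gtrsim n\delta^d$, the weights $\Lambda(\pi)=Cn(1+\Delta(\pi)/\delta)$ satisfy $\sum e^{-\Lambda(\pi)}\le1$. The sum is over partitions whose blocks have at least $b$ nodes.*

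**Proof of the upper bound in Theorem 13.** We may assume that $n$ is large. By Lemma 14, the adaptive list contains values

$$
J\ge n,\qquad 3\le b\asymp n\delta^d,\qquad\ell\asymp1+\delta/h,\qquad\eta\asymp1/D
$$

such that, with probability $1-O(1/n)$, the positions are regular and $\pi^*$ is admissible. We have $|\hat\pi|/n\le1/b\lesssim\delta^{2a}$. By Lemma 5 and Jensen's inequality, it suffices to bound the expectation of $\Delta(\hat\pi)^2$ on this event by $C\delta^2$, for one value of $\kappa$ in the list.

If $\delta>h$, this follows from (8). Suppose that $\delta\le h$. Then $\ell\lesssim1$, and (7) and (8) give

$$
\Delta(\hat\pi)^2\lesssim h^{2-d}\langle r^2\rangle_{\hat\pi}+\delta^2 . \tag{9}
$$

Apply Lemma 4 to the centers of the $\delta$-grid. Here $q\lesssim h^{d-2}\delta^2$. Since $nh^{d-2}\delta^2\ge1$, (7) also gives

$$
\Theta\le\sum_{v\in\mathbb Z^d}e^{-\|v\|^2/(32M)}+ne^{-nh^d/(32M)}\lesssim1 .
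$$

Each tile of an admissible partition has at least $b^2/3$ pairs. Each node has at most $Cnh^d$ other nodes within distance $h$. Admissible partitions therefore satisfy

$$
S_1=0,\qquad S\le\frac3{b^2}\sum_up_u^2\lesssim\frac{n^2h^d\alpha^2}{b^2}.
$$

Take $\kappa$ between $8\alpha D\delta^2/h^2$ and twice this value. Then $\kappa\ge8\alpha$. Combining (9), Lemma 4, Theorem 2 and Lemma 15, we obtain

$$
\Delta(\hat\pi)^2\lesssim\frac{h^2}{b^2\kappa}+\frac{h^2\kappa}{\alpha D}\Big(1+\frac{\Delta(\hat\pi)}\delta\Big)+\Xi'',
\qquad\mathbb E\Xi''\lesssim\delta^2+\frac{h^2}{b^2\kappa}.
$$

Now $h^2\kappa/(\alpha D)\asymp\delta^2$, and the definition of $\delta_0$ gives

$$
\frac{h^2}{b^2\kappa}\asymp\frac{h^{d+4}}{nD^2\,\delta^{2d+2}}\le\delta^2 .
$$

Thus $\Delta^2\lesssim\delta^2+\delta\Delta+\Xi''$. This implies $\Delta^2\lesssim\delta^2+\Xi''$, with $\mathbb E\Xi''\lesssim\delta^2$. ∎

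### 3.3 Discussion

Under the hypotheses of Theorem 13, the classical rate is attainable if and only if

$$
D\gtrsim(h/\tau_\star)^2\qquad\text{and}\qquad D\sqrt{nh^d}\gtrsim(h/\tau_\star)^{d+2}.
$$

Both conditions hold throughout the under-averaging regime $h\lesssim\tau_\star$, for every dimension, Hölder exponent and sparsity factor. In the over-averaging regime $h\gg\tau_\star$, the first condition says that the regression node has enough edges to be located. The second says that the rest of the graph reveals enough about the link to interpret those edges.

The necessity of the second condition concerns the whole class of Assumption 12. We do not claim it for an estimator that knows the link to be radial.

## 4 Conclusion

For general links, node regression has two costs beyond those of classical regression: locating the regression node and not knowing the link. We have determined both up to constants, and local averaging over an estimated partition attains them.

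CR is defined by exhaustive search, and we do not know which of these rates can be reached in polynomial time. Theorem 10 leaves a possible gap when both $a<1/2$ and $\lambda>\sqrt n$. Theorem 13 requires logarithmic degrees, whereas the results of Section 2 do not.

## Appendix: Proofs

### A. Upper bounds for arbitrary links

**Proof of Lemma 3.** If $e=\{u\}$, then $\mathbb EX_e=-p_u^2$, $|X_e|\le2p_u$ and $\theta (X_e)_+\le1$. This proves the claims for such tiles.

Let $|e|\ge2$ and drop the subscript. Put $m=\mathbb EN$, $s=\kappa|e|$ and $w=1/(|e|-1)$. We may assume $m>0$. We have

$$
m\le s/8,\qquad wm\le2\bar p,\qquad\theta w\le1/(16s).
$$

We use the identities

$$
Z=(N-m)^2-\sum_uE_u^2=N(N-1)+R,\qquad R=\sum_{u\ne v}p_up_v-2\sum_uA_u(m-p_u).
$$

*The mean.* Since $\mathbb EZ=0$, we have $\mathbb EX=-w\,\mathbb E[N(N-1);N>s]\le0$. Conditioning on each ordered pair of edges gives

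$$
\mathbb E[N(N-1);N>s]\le m^2\,\mathbb P(N>s-2)\le m^2\exp(2m+2-s)\lesssim m^2/s .
$$

Hence $|\mathbb EX|\lesssim\bar p^{\,2}/\kappa$.

*The event $N>s$.* Here $X=wR$, and we claim that $-2mN\le R\le0$. The lower bound is clear. If $N\ge2$, then $\sum_uA_u(m-p_u)\ge(N-1)m\ge m^2$. If $N=1$, with the edge at $u$, then $m<1$ and

$$
\sum_{v\ne v'}p_vp_{v'}\le m^2-p_u^2\le2(m-p_u).
$$

This proves the claim. For integers $j>s$, we have $\mathbb P(N=j)\le m^j/j!\le2^{-j}$. The event therefore contributes at most $Cw^2m^2$ to $\mathbb E[X^2e^{\theta X_+}]$.

*The event $N\le s$.* Here $X=wZ$. Put $V=\min\{(N-m)^2/m,\,|N-m|\}$. Then

$$
\theta X_+\le\frac{(N-m)^2}{16s}\le\frac V{16}.
$$

It remains to show that $\mathbb E[Z^2e^{V/16}]\lesssim m^2$. Bernstein's inequality gives $\mathbb P(V\ge t)\le2e^{-t/4}$, so $\mathbb Ee^{V/8}\le3$.

If $m\ge1$, the bound $|Z|\le(N-m)^2+N+m$ and the same tail estimate give $\mathbb EZ^4\lesssim m^4$. Cauchy–Schwarz finishes this case.

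If $m<1$, then $|Z|\le2m$ and $V\le1$ on $\{N\le1\}$. On $\{N=j\}$ with $j\ge2$, we have $|Z|\le2j^2$ and $V\le j$. These events contribute at most $\sum_{j\ge2}4j^4e^jm^j/j!\lesssim m^2$. ∎

**Proof of Lemma 4.** For vectors $v_1,\dots,v_n$ in a Hilbert space, put $V_\pi(v)=\frac n2\langle\|v_i-v_j\|^2\rangle_\pi$. This is the squared distance from $v$ to the families that are constant on blocks. In particular,

$$
V_\pi(v)\le2V_\pi(v')+2\sum_i\|v_i-v_i'\|^2. \tag{10}
$$

Let $P=(p_{ij})$, with zero diagonal and rows $P_i$. Let $\Pi$ be the matrix that averages over blocks. Since $\Pi P\Pi$ is constant on tiles and $P$ is symmetric,

$$
2L(\pi)\le\|P-\Pi P\Pi\|_F^2=\|P-\Pi P\|_F^2+\|\Pi(P-P\Pi)\|_F^2\le2V_\pi(P).
$$

Conversely, comparing $P$ with the matrix of tile means gives $V_\pi(P)\le2L(\pi)+n\alpha^2$. The last term accounts for the diagonal.

Put $z_i=z(x_i)$ and $\bar P_i=(k(z_i,x_j))_{j\le n}$. Then $\mathbb E\|P_i-\bar P_i\|^2\le\alpha^2(nq+1)$. The family $\bar P$ is constant on the blocks of $\pi^*$, so $L(\pi^*)\le\sum_i\|P_i-\bar P_i\|^2$. This proves the first claim.

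Call a center $z'$ *bad for $i$* if

$$
\sum_{j\ne i}\big(k(z_i,x_j)-k(z',x_j)\big)^2<\tfrac14n\alpha^2r(z_i,z')^2 .
$$

Given $x_i$, Chernoff's bound shows that this has probability at most $\exp(-nr(z_i,z')^2/16)$. Let $H_i$ be the largest value of $nr(z_i,z')^2$ over the bad centers, or $0$ if there are none. Then $\mathbb P(H_i>t)\le\Theta e^{-t/32}$, so $\mathbb EH_i\lesssim\log(2\Theta)$. For all $i,j$,

$$
n\alpha^2r(z_i,z_j)^2\le4\|\bar P_i-\bar P_j\|^2+\alpha^2H_i .
$$

Average this inequality with $\langle\cdot\rangle_\pi$, and apply (10) to the profiles and to the rows. This gives the second claim with

$$
\Xi'=C\sum_i\Big(n\alpha^2r(x_i,z_i)^2+\|P_i-\bar P_i\|^2+\alpha^2(1+H_i)\Big).\qquad∎
$$

**Proof of Lemma 5.** Relabel the nodes uniformly at random. By exchangeability, we may take $(I_1,I_2,I_3)$ to be a uniform split of $[n]$, independent of the data, and average the loss over $I_3$. Let $l_t(I)$ be the mean of $(\hat f_t(i)-f(x_i))^2$ over $i\in I$.

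*One candidate.* Condition on the positions, the partition, and a node $i\notin I_1$ with block $B$. The count $H=|B\cap I_1|$ is hypergeometric. Vandermonde's identity gives

$$
\mathbb E\frac1{H+1}\le\frac n{|B|(|I_1|+1)}\le\frac3{|B|}.
$$

If $H=0$, the loss is at most 1. Given $H\ge1$, Jensen's inequality bounds the expected loss by

$$
\frac1{|B|-1}\sum_{j\in B}(f(x_i)-f(x_j))^2+\frac1H .
$$

Averaging over $i$ shows that $\mathbb El_t(I_2)$ is at most a constant times the expectation in the statement.

*Selection.* Fix $t$ and use Euclidean norms on $I_2$. Let $\zeta$ be the largest absolute inner product of the noise with a unit vector in one of the directions $\hat f_{t'}-\hat f_t$. These directions do not use the labels in $I_2$, so $\mathbb E\zeta^2\le\nu$. The definition of $\hat t$ gives

$$
\|\hat f_{\hat t}-f\|^2-\|\hat f_t-f\|^2\le2\zeta\big(\|\hat f_{\hat t}-f\|+\|\hat f_t-f\|\big).
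$$

Thus $\|\hat f_{\hat t}-f\|\le\|\hat f_t-f\|+2\zeta$, and $\mathbb El_{\hat t}(I_2)\lesssim\mathbb El_t(I_2)+\nu/n$.

*From $I_2$ to $I_3$.* Condition on the data, the partitions and $I_1$. Put $\bar l=l_t(I_2\cup I_3)$. The variable $U_t=l_t(I_3)-2l_t(I_2)$ has mean $-\bar l$. Its variance is at most $C\bar l/n$, because individual losses lie in $[0,4]$. The inequality $u_+\le(u+\bar l)^2/(4\bar l)$ gives $\mathbb E(U_t)_+\lesssim1/n$, and this also holds when $\bar l=0$. Finally, $l_{\hat t}(I_3)\le2l_{\hat t}(I_2)+\sum_t(U_t)_+$. ∎

### B. Lower bounds for arbitrary links

We use a standard inequality. If $s$ is a uniform sign and an observation $O$ has law $P_s$, then

$$
\mathbb E\big[\mathbb E(s|O)^2\big]=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le\mathrm{KL}(P_+\|P_-). \tag{11}
$$

In all lower bounds, the label noise is standard Gaussian.

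**Proof of Lemma 9.** Let $n_c$ count the labeled nodes in cell $c$. Each edge variable involves only one sign. The signs are therefore independent given $\mathcal D$, with conditional means $m_{cc'}$. Changing a sign changes the law of one edge variable by at most $64\alpha\rho^2$ in KL divergence. By (11),

$$
\mathbb E[m_{cc'}^2\,|\,x_1,\dots,x_{n-1}]\le64\alpha\rho^2n_cn_{c'} .
$$

Let $c=c(x)$. Both $P_x$ and $P_x^0$ are products over the cells $c'$. Consider one factor, and write $m=m_{cc'}$. For labeled nodes $j$ in cell $c'$, put

$$
t_j=\frac{G(x,x_j)^2}{(\alpha/2)(1-\alpha/2)},\qquad t=\sum_jt_j\le4\alpha\rho^2n_{c'} .
$$

Let $\xi,\xi'$ be independent signs with mean $m$. The $\chi^2$-divergence of this factor satisfies

$$
1+\chi^2=\mathbb E\prod_j(1+\xi\xi't_j)\le\cosh t+m^2\sinh t .
$$

Its KL divergence is at most $\log(1+\chi^2)\le\min\{t,\ t^2/2+m^2t\}$.

We have $\mathbb En_{c'}\le n/J$. Since $n/J\ge1$, both $\mathbb En_{c'}^2$ and $\mathbb En_cn_{c'}^2$ are $O((n/J)^3)$. Taking expectations and summing over at most $J'$ cells proves the lemma. ∎

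**Proof of the lower bound in Theorem 10.** Let $\mathcal R^*$ be the minimax risk when the labeled positions are observed. Constant regression functions and (11) give $\mathcal R^*\gtrsim1/n$. We claim that, for $2\le J\le n$,

$$
\mathcal R^*\gtrsim\min\{\varepsilon_{J-1}^a,\ \Psi(J)\},\qquad\Psi(J)=J/n+\gamma_J^a . \tag{12}
$$

This claim implies the theorem. Let $J_*\le n$ be the least $J$ with $\varepsilon_J^a\le\Psi(J)$. If $J_*=1$, the minimum in the theorem is at most $2/n$. Otherwise, evaluating it at $J_*$ and at $J_*-1$ bounds it by $2\min\{\Psi(J_*),\varepsilon_{J_*-1}^a\}$.

To prove (12), let $\mu$ be uniform on $[J]$. Take

$$
k(c,c')=\alpha\big(\tfrac12+\rho\xi_{cc'}\big),\qquad f(c)=\vartheta s_c,
$$

where the $\xi_{cc'}=\xi_{c'c}$ and $s_c$ are signs, $\rho^2\le\varepsilon_{J-1}/16$ and $\vartheta\le\rho^a/2$. All squared distances are at most $4\rho^2$, and $q_j=0$ for $j\ge J$. Hence $q_j\le\varepsilon_j$ for every $j$.

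Call $\xi$ *separated* if any two rows differ in at least $J/4$ entries. Distinct types are then at distance at least $\rho$, so the model belongs to the class. By Hoeffding's inequality and a union bound, a uniform $\xi$ is separated with probability at least $0.99$ when $J\ge J_0$. Here $J_0\ge16$ is an absolute constant.

*Label noise, for $J\ge J_0$.* Fix a separated $\xi$. Take $\rho^2=\varepsilon_{J-1}/16$ and $\vartheta^2=\frac14\min\{\rho^{2a},J/n\}$. Draw the $s_c$ independently and uniformly, and reveal all positions. By (11), the squared posterior mean of $s_{x_n}$ has expectation at most $2\vartheta^2n/J\le1/2$. Thus

$$
\mathcal R^*\ge\vartheta^2/2\gtrsim\min\{\varepsilon_{J-1}^a,J/n\}.
$$

*Edge noise, for $J\ge J_0$.* Take $\rho^2=c\min\{\varepsilon_{J-1},\gamma_J\}$ and $\vartheta=\rho^a/2$. Draw both $\xi$ and $s$ uniformly, and reveal $s$. The labels then carry no further information. Apply Lemma 9 with $k_0=\alpha/2$, so that $P_x^0$ does not depend on $x$. For $c$ small, the mutual information between $x_n$ and the observations is at most

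$$
C\min\{\lambda\rho^2,\ n\lambda^2\rho^4/J^2\}\le\tfrac14\log J .
$$

Let $(w_c)$ be the posterior law of $x_n$. Fano's inequality gives $\mathbb E\max_cw_c\le1/2$. This posterior does not depend on $s$, so the Bayes risk equals

$$
\vartheta^2\Big(1-\mathbb E\big(\textstyle\sum_cw_cs_c\big)^2\Big)=\vartheta^2\Big(1-\mathbb E\textstyle\sum_cw_c^2\Big)\ge\vartheta^2/2 .
$$

Estimators may be clipped to $[-\vartheta,\vartheta]$. The non-separated matrices then contribute at most $0.04\vartheta^2$. Hence $\mathcal R^*\gtrsim\min\{\varepsilon_{J-1},\gamma_J\}^a$. This proves (12) for $J\ge J_0$.

*The case $J<J_0$.* Here $\Psi(J)\lesssim1/n+\lambda^{-a}$. Use two types, with $\xi_{cc'}=(-1)^{c+c'}$, $s_c=(-1)^c$, $\rho^2=\min\{\varepsilon_1,1/\lambda\}/128$ and $\vartheta=\rho^a/2$. This model belongs to the class. The two possible laws of the last row have KL divergence at most $64\lambda\rho^2\le1/2$. By (11), $\mathcal R^*\ge\vartheta^2/2$. Together with $\mathcal R^*\gtrsim1/n$, this proves (12). ∎

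### C. Links with a length-scale

**Proof of Lemma 14.** Identify each cube of the $h'$-grid with the set of nodes it contains. Nodes in equal or touching cubes $U,U'$ are joined with probability at least $\alpha/M$.

*Expansion.* Put $t_0=\lceil3M/\alpha\rceil$, and fix $T\subseteq U$ of size $1\le t\le t_0$. Each node of $U'$ lies in $T$ or is adjacent to it with probability at least $\beta_t=1-e^{-\alpha t/M}$. These events are independent, and $\beta_t|U'|\gtrsim Dt$. By Chernoff's bound, at least $0.8\beta_t|U'|$ of them occur, except with probability $e^{-cDt}$.

There are at most $3^dn^t$ choices of $(T,U')$. For $C_0$ large, a union bound shows that the following holds with probability $1-O(1/n)$. For all such $U,U'$ and all $T\subseteq U$, the closed neighborhood of $T$ contains

- at least $4|T|$ nodes of $U'$ if $|T|<t_0$;
- more than half of $U'$ if $|T|\ge t_0$.

*Concentration.* Let $g$ be as in (3), and let $m_U$ be a median of $g$ on $U$. Put $T_j=\{i\in U:g_i>m_U+j\}$. The closed neighborhood of $T_j$ in $U$ lies in $T_{j-1}$, and $|T_0|\le|U|/2$. Thus $|T_1|<t_0$, and $|T_{j+1}|\le|T_j|/4$ for $j\ge1$. The same holds for $-g$.

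For $i\in U$, let $v_i=(|g_i-m_U|-1)_+$. Summing over the $O(h^{-d})$ cubes gives

$$
\sum_iv_i^2\lesssim t_0h^{-d}\lesssim n/D .
$$

The set $\{i\in U:g_i\ge m_U\}$ has at least $|U|/2\ge t_0$ nodes. Its neighborhood therefore covers more than half of any touching cube $U'$, which gives $m_{U'}\ge m_U-1$. Chaining through touching cubes, any two nodes in one block of $\pi^*$ satisfy

$$
|g_i-g_j|\le C(1+\delta/h)+v_i+v_j .
$$

This proves the first claim.

*Proof of (8).* Apply (3) to the $2d$ vectors

$$
g_i=\frac{\cos(2\pi x_{i,l})}{2\pi h},\qquad g_i=\frac{\sin(2\pi x_{i,l})}{2\pi h},\qquad1\le l\le d.
$$

They are allowed because edges have length at most $h$. For each pair $i,j$, one of them differs by at least $\|x_i-x_j\|/(3h)$. Therefore $\langle(\|x_i-x_j\|-3\ell h)_+^2\rangle_\pi\le18dh^2\eta$, and (8) follows. ∎

**Proof of Lemma 15.** In each block, choose as root a node that minimizes the sum of squared distances to the nodes of the block. Let $o(i)$ be the root of the block of $i$. Then $\sum_i\|x_i-x_{o(i)}\|^2\le n\Delta(\pi)^2$.

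Put $w_{ij}=(1+\|x_i-x_j\|^2/\delta^2)^{-d}$. By Jensen's inequality,

$$
\prod_iw_{i,o(i)}\ge\big(1+\Delta(\pi)^2/\delta^2\big)^{-dn}\ge e^{-2dn\Delta(\pi)/\delta}.
$$

Regularity of the positions gives $\sum_iw_{ij}\lesssim n\delta^d$ for each $j$. A set $R$ of roots has at most $n/b\lesssim\delta^{-d}$ elements. By the arithmetic–geometric mean inequality,

$$
\sum_{o:[n]\to R}\ \prod_iw_{i,o(i)}=\prod_i\sum_{j\in R}w_{ij}\le\Big(\frac1n\sum_{j\in R}\sum_iw_{ij}\Big)^n\le C^n .
$$

There are at most $2^n$ choices of $R$, and the map $o$ determines $\pi$. Hence $\sum_\pi e^{-2dn\Delta(\pi)/\delta}\le(2C)^n$. ∎

**Translation invariant links.** Let $K:\mathbb R^d\to[0,1]$ be even, Lipschitz, positive at $0$, and supported in $\{\|v\|\le1/4\}$. We check that $k(x,z)=\alpha K((x-z)/h)$ satisfies Assumption 12 for $M$ large.

Only the lower bound in (7) needs an argument. If $\|x-x'\|\ge h/2$, the two profiles have essentially disjoint supports. Otherwise both supports lie in a box of side at most $h$, on which

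$$
\int(z-x)\Big[K\Big(\frac{x'-z}h\Big)-K\Big(\frac{x-z}h\Big)\Big]dz=(x'-x)\,h^d\!\int K .
$$

Cauchy–Schwarz gives $r(x,x')^2\gtrsim h^{d-2}\|x-x'\|^2$.

**Proof of the lower bound in Theorem 13.** Let $\mu$ be uniform. Fix a kernel $K$ as above, with $K\le1/2$ everywhere and $K=1/2$ on $\{\|v\|\le1/8\}$.

In this proof $\delta$ denotes a new grid side, with $1/\delta$ an integer. Write $x=c(x)+\delta y$, where $c(x)$ is the center of the cell of $x$ and $\|y\|\le1/2$. Define

$$
\Phi(x)=\min\{1,\,4-8\|y\|\}\,y .
$$

This map is $C/\delta$-Lipschitz and vanishes on cell boundaries. Let $\vartheta=c\delta^a$ with $c$ small. For any signs $s_c$, the function $\vartheta s_{c(x)}\Phi_1(x)$ satisfies Assumption 11.

*The classical term.* Use the fixed link $\alpha K((x-z)/h)$, independent uniform signs $s_c$, and $\delta\asymp\tau_\star$. Reveal all positions. For $c$ small, $2\vartheta^2n\delta^d\le1/2$. By (11), the risk is at least $\frac12\vartheta^2\int\Phi_1^2\gtrsim\tau_\star^{2a}$.

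*The term $\delta_0^{2a}$.* Choose $\delta\in[c_1\delta_0/2,\,c_1\delta_0]$, where $c_1$ is small. Since $\delta_0\le h$, we may assume $\delta\le h/16$. We may also assume $n\delta^d\ge1$, because otherwise the classical term dominates.

Call $\{\|y\|\le1/8\}$ the *core* of a cell. We collapse each core to a point, then restore separation through unknown signs. Define

$$
\psi(x)=c(x)+\delta\min\{1,(8\|y\|-1)_+\}\,y .
$$

This map is Lipschitz and onto. It moves points by at most $\delta/4$, sends each core to its center, and is the identity where $\|y\|\ge1/4$. For a small constant $c_2$ depending only on $d$, put $\rho=c_2\delta/h$ and

$$
k_0(x,z)=\alpha K\Big(\frac{\psi(x)-\psi(z)}h\Big),\qquad
G(x,z)=\frac{\alpha\rho}d\,\Phi(x)^{\!\top}\Phi(z)\;\mathbb I\big[\|c(x)-c(z)\|\le h/16\big].
$$

Let $k=k_0+\xi G$ as in Lemma 9. Wherever $G\ne0$, we have $\|\psi(x)-\psi(z)\|\le h/8$, so $k_0=\alpha/2$.

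*Assumption 12 holds for every $\xi$.* We have $k\ge\alpha/4$ when $\|x-z\|\le h/16$, and $k=0$ when $\|x-z\|>h$. Since $\Phi$ vanishes on cell boundaries, $\xi G$ is $Cc_2\alpha/h$-Lipschitz in each variable. Its profiles at $x$ and $x'$ therefore differ in $L^2$ by at most

$$
Cc_2\,\alpha h^{d/2}\min\{1,\|x-x'\|/h\}. \tag{13}
$$

The same bound without $c_2$ holds for $k_0$. This gives the upper bound in (7). For the lower bound, there are two cases.

Suppose first that $x,x'$ lie in one cell and that $\|y\|,\|y'\|\le3/8$. There are at least $c(h/\delta)^d$ cells with center within $h/16$ of $c(x)$. On the core of each, the function $z\mapsto k(x,z)-k(x',z)$ is affine, with gradient $\pm\alpha\rho(y-y')/(d\delta)$. Integrating its square over these cores gives

$$
r(x,x')^2\gtrsim h^d\rho^2\|y-y'\|^2=c_2^2\,h^{d-2}\|x-x'\|^2 .
$$

In every other case, $\|\psi(x)-\psi(x')\|\ge\|x-x'\|/5$. Indeed, either $\psi$ fixes both points, or their images are at least $\delta/8$ apart and each point has moved by at most $\delta/4$. As $\psi$ is Lipschitz and onto, the image of $\mu$ under $\psi$ dominates $c\mu$. The bound for translation invariant links then shows that the profiles of $k_0$ differ in $L^2$ by at least $c\alpha h^{d/2}\min\{1,\|x-x'\|/h\}$. For $c_2$ small, this is at least twice (13). Thus Assumption 12 holds with a constant $M_0(d)$.

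*The risk.* Take the known function $f=\vartheta\Phi_1$ and draw $\xi$ uniformly. The labels carry no information beyond $\mathcal D$. Lemma 9, with $J=\delta^{-d}$ and $J'\lesssim(h/\delta)^d$, gives

$$
\mathbb E\,\mathrm{KL}(P_x\|P_x^0)\lesssim\min\Big\{\frac{D\delta^2}{h^2},\ \frac{nD^2\delta^{2d+4}}{h^{d+4}}\Big\}\le c_1^2 .
$$

Condition on $x_n$ lying in a given core. On that core, $P_x^0$ does not depend on $x$. For $c_1$ small, Pinsker's inequality places the joint law of $x_n$ and the observations within total variation $1/24$ of a law under which they are independent. Under both laws, $f(x_n)$ is uniform on $[-\vartheta/8,\vartheta/8]$.

Clipping an estimator to this interval cannot increase its conditional risk, and it bounds the loss by $\vartheta^2/16$. The conditional risk is therefore at least

$$
\frac{\vartheta^2}{192}-\frac1{24}\cdot\frac{\vartheta^2}{16}=\frac{\vartheta^2}{384}.
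$$

The cores have total mass $4^{-d}$. Hence the minimax risk is at least $c\,\delta_0^{2a}$. ∎
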